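# Agnostic Active Learning at the Price of Noise-Free Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many labels an active learner needs when it has no teacher and its labels carry arbitrary noise. We show that, up to logarithmic factors, it can match an optimal teacher who works without noise. If random pools labeled by a hypothesis $h$ can be taught, or actively labeled, with $q$ examples, then $\tilde O(q)$ noisy labels suffice to reach error $2\,\mathrm{err}(h)+\epsilon$. We then bound the minimax label complexity of agnostic active learning, at noise level $\beta$ and excess error $\epsilon$, by

$$O\Big(\frac{\beta^2}{\epsilon^2}\big(d+\log\tfrac1\delta\big)\Big)+\tilde O\Big(\min\Big\{s,\ \frac d\epsilon,\ \Big(1+\frac\beta\epsilon\Big)\Lambda_0(\epsilon)\Big\}\Big).$$

Here $d$ is the VC dimension, $s$ is the star number, and $\Lambda_0$ is the noise-free label complexity. The best previous bound has $sd$ in place of $s$. Ours is optimal up to logarithms for every class when $s\le1/\epsilon$ or $\beta=O(\epsilon)$. We also prove that the factor $1+\beta/\epsilon$ is necessary. All our learners request their labels in $O(\log^2(1/\epsilon))$ batches.

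## 1 Introduction

An active learner chooses which examples to have labeled. A teacher, who knows the target, chooses them on the learner's behalf. The difference between the two costs measures the value of the teacher's knowledge.

Wang, Singla and Chen [2021] combine the two roles by letting a teacher attach a contrastive example to each answer. They show that the optimal unconstrained teacher uses between one and two times the teaching dimension. They compare this with the classical guarantee for an unaided learner, which is the extended teaching dimension times $\log|\mathcal H|$ [Hegedűs, 1995; Hanneke, 2007]. Their comparison assumes correct labels.

With correct labels and random pools, the factor $\log|\mathcal H|$, or its counterpart $d$, is known to be avoidable [Wiener et al., 2015]. With arbitrary noise it returns. General agnostic guarantees multiply a teaching dimension, a disagreement coefficient or a star number by $d$. The obstacle is that a short noise-free interaction depends on a few decisive labels, and an adversary can corrupt exactly those.

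We remove this factor. We never run the noise-free procedure on noisy labels. We run it on *guessed* labels to produce candidate regions for the mistakes of our current classifier, and spend real labels only on choosing among those regions. Our contributions are as follows.

I. We reduce agnostic active learning to noise-free teaching, or to noise-free active learning, separately for each distribution and target. For any constant approximation factor the overhead is polylogarithmic (Section 3).

II. We replace $sd$ by $s$ in the minimax bound of Hanneke [2025]. This matches the lower bound of Hanneke and Yang [2015], up to logarithms, whenever $s\le 1/\epsilon$ (Section 4).

III. For every class, we show that noise of order $\epsilon$ changes the minimax label complexity by only polylogarithmic factors. The same holds for restricting the learner to $O(\log^2(1/\epsilon))$ batches (Section 4).

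IV. For larger noise, we show that the noise-free cost is multiplied by at most $\tilde O(\beta/\epsilon)$, apart from the unavoidable estimation term. A matching construction shows that this factor is needed (Section 4).

### 1.1 Related Work

**Teaching and contrastive examples.** The teaching dimension is due to Goldman and Kearns [1995]. Mansouri et al. [2025] study learners who know how contrastive examples are selected. Closest to Section 3 are Hanneke [2007] and Wiener et al. [2015], whose agnostic bounds have the form $\tilde O(td(1+\beta^2/\epsilon^2))$ for a teaching dimension $t$ of random pools. We obtain $\tilde O((t+d)(1+\beta^2/\epsilon^2))$. Our $t$ is measured on larger pools, of the size used in the noise-free analysis of Wiener et al. We therefore gain the full factor when $t$ grows slowly with the pool size.

**Agnostic active learning.** The subject begins with Balcan et al. [2009]. Price and Zhou [2023] compete with the best noise-tolerant learner within a factor of order $\log|\mathcal H|$. Soltani Moakhar et al. [2026] obtain multiplicative error guarantees through the disagreement coefficient. Hanneke and Yang [2015] prove a bound additive in $s$ when the Bayes classifier belongs to the class. For unrestricted noise, the best bound we know is that of Hanneke [2025]:

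$$O\big(\tfrac{\beta^2}{\epsilon^2}(d+\log\tfrac1\delta)\big)+\tilde O\big(d\min\{s,1/\epsilon\}\big).\tag{1}$$

The idea of isolating a small noisy region and sampling it heavily is his. Our Lemma 5 is a version of that result, proved here for completeness.

**Reductions, covering and sparsification.** Hopkins et al. [2022] reduce passive agnostic learning to realizable learning by enumerating the labelings of a sample. Connections between abstention and active learning appear in El-Yaniv and Wiener [2012] and Kane et al. [2017]. Our weight doubling follows Littlestone [1988] and Clarkson [1995], and was used for teaching by Dasgupta et al. [2019]. Brakensiek and Guruswami [2025] sparsify set systems by showing that distributions with small marginals have small entropy and applying minimax duality. Their parameter, non-redundancy, is essentially the star number. Lemmas 6 and 7 give a prediction form of their idea, with a different proof modeled on Haussler [1995].

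## 2 Active Learning with and without Noise: Problem Formulation

Let $\mathcal H$ be a class of at least three classifiers $\mathcal X\to\{0,1\}$, with finite VC dimension $d$. We make the usual measurability assumptions.

### 2.1 Interaction Protocols

**The agnostic protocol.** Examples $(X,Y)$ follow an arbitrary distribution with marginal $P$, and $\mathrm{err}(g)=\Pr[g(X)\ne Y]$. The learner sees as many independent unlabeled examples as it likes and pays for each label it requests. It may output any classifier. A *batch* is a set of requests fixed before any of their answers is seen.

**The noise-free protocols.** A pool $x_1,\dots,x_m$ is labeled by some $h\in\mathcal H$. A *pool learner* adaptively queries some labels and then predicts all $m$. A *teaching set* is a subset of the pool such that every hypothesis agreeing with $h$ on it agrees with $h$ on the whole pool. The *teaching dimension* is the smallest size of such a set.

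Every completed interaction in the protocol of Wang et al. yields a teaching set, whatever the learner, the teacher and the constraint on contrastive examples.

### 2.2 Learning Objective

Let $\Lambda(\beta,\epsilon,\delta)$ be the smallest label budget with which some learner achieves

$$\mathrm{err}(\hat g)\le\inf_{h\in\mathcal H}\mathrm{err}(h)+\epsilon$$

with probability at least $1-\delta$, for every distribution whose infimum is at most $\beta$. The noise-free complexity is $\Lambda_0(\epsilon)=\Lambda(0,\epsilon,1/4)$.

Throughout, $\epsilon\in(0,1/9)$, $\delta\in(0,1/4]$ and $\alpha\in(0,1]$. We put

$$J=\lceil\log_2(2/\epsilon)\rceil,\qquad L=\big\lceil c_0\log\tfrac{d}{\alpha\epsilon\delta}\big\rceil$$

for a large absolute constant $c_0$, with $\alpha=1$ wherever $\alpha$ does not appear. The notation $\tilde O$ hides fixed powers of $L$.

## 3 Localization Algorithm and Analysis: A General Reduction

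We first extract a common object from teachers and noise-free learners, and then use it to learn under noise. All proofs are in the appendices.

### 3.1 What a Teacher Provides

**Definition 1 (Inference rule).** An inference rule is a randomized map from labeled samples to partial classifiers $c:\mathcal X\to\{0,1,*\}$. It is a *$(q,\epsilon_0)$-rule for $(P,h)$* if, for every $m\ge1$, on $m-1$ independent points from $P$ labeled by $h$,

$$\mathbb E\,P(c=*)\le q/m,\qquad \mathbb E\,P(c=1-h)\le\epsilon_0 .$$

**Lemma 1.** Consider pools of $m$ independent points from $P$ labeled by $h\in\mathcal H$. Suppose that one of the following holds for all $m\le d/\epsilon_0$.

(a) A given pool learner makes at most $q$ queries and at most $\epsilon_0m$ mistakes, both in expectation.

(b) The expected teaching dimension is at most $q$.

Then there is a $(q,\epsilon_0)$-rule for $(P,h)$ whose construction does not use $P$ or $h$.

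### 3.2 Localization Policy

Suppose that both $h$ and our current classifier $f$ have error at most $r$. They then disagree on only $O(mr)$ of $m$ random points. By guessing these points and applying the rule, we obtain $\exp(\tilde O(mr))$ candidate regions of mass $O(q/m+r)$. One of them nearly contains the set $\{h\ne f\}$.

Suppose also that we have confined the relevant mistakes of $f$ to a region of mass $a$, and want to halve that region. We need $m\approx q/a$, so choosing a candidate takes about $qr/a$ bits. A label drawn from the region yields about $r/a$ bits. Each halving thus costs about $q$ labels, independently of $a$, $r$ and $d$.

> **Algorithm 1: Agnostic learning from an inference rule**
>
> 1. Let $f_0$ be any classifier.
> 2. For each $k\ge 0$ with $r_k=2^{-k}\ge\epsilon$:
>    - Generate candidate regions by applying the rule to labelings close to $f_k$.
>    - Repeatedly halve the active region, using labels drawn inside it (Lemma 4).
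>    - Relearn the classifier inside the final region (Lemma 5). Call the result $f_{k+1}$.
> 3. Choose among the $f_k$ by pairwise comparisons.

### 3.3 Guarantees for the Localization Policy

**Theorem 1.** Let $\epsilon_0=\epsilon/(1024J)$. Given an inference rule and $q\ge1$, Algorithm 1 requests

$$\tilde O\left(\frac{q+\min\{d,\ q/\alpha\}}{\alpha^2}\right)$$

labels in $O(J^2)$ batches. For every distribution, and every $h\in\mathcal H$ such that the rule is a $(q,\epsilon_0)$-rule for $(P,h)$, with probability at least $1-\delta$,

$$\mathrm{err}(\hat g)\le(1+\alpha)\,\mathrm{err}(h)+\epsilon .$$

**Remark 1.** Take $\alpha=1$ and apply Lemma 1(b). If a teacher can teach $h$ on the random pools of Lemma 1 with $q$ correct examples on average, then an unaided learner needs only $\tilde O(q)$ noisy labels. No assumption is made about the cost of teaching other hypotheses.

**Remark 2.** If $\mathrm{err}(h)\le\beta$, the choice $\alpha=\epsilon/(\beta+\epsilon)$ gives error at most $\mathrm{err}(h)+2\epsilon$ with $\tilde O((q+d)(1+\beta/\epsilon)^2)$ labels.

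## 4 Distribution-Free Active Learners

A guarantee that holds for all distributions also holds after part of the space has been set aside. This lets us improve the dependence on $\beta/\epsilon$.

**Definition 2 (Star number; Hanneke and Yang, 2015).** The star number $s$ is the largest $k$ for which there are points $x_1,\dots,x_k$ and $h_0,\dots,h_k\in\mathcal H$ such that, among these points, each $h_i$ with $i\ge1$ differs from $h_0$ exactly at $x_i$. It may be infinite.

We have $s\ge d$. Hanneke and Yang prove that $\Lambda_0(\epsilon)=\Omega(d)$. For $\beta\le1/4$, $\epsilon<1/48$ and $\delta\le1/24$, they also prove

$$\Lambda(\beta,\epsilon,\delta)=\Omega\big(\tfrac{\beta^2}{\epsilon^2}(d+\log\tfrac1\delta)+\min\{s,1/\epsilon\}\big).\tag{2}$$

**Theorem 2.** For every class,

$$\Lambda(\beta,\epsilon,\delta)=O\Big(\frac{\beta^2}{\epsilon^2}\big(d+\log\tfrac1\delta\big)\Big)+\tilde O\Big(\min\Big\{s,\ \frac d\epsilon,\ \Big(1+\frac\beta\epsilon\Big)\Lambda_0(\epsilon)\Big\}\Big).$$

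The bound is attained with $O(J^2)$ batches.

The first and third terms of the minimum are new. Each yields a tight characterization.

**Corollary 1.** In the parameter range of (2), every class with $s\le1/\epsilon$ satisfies
$$\Lambda(\beta,\epsilon,\delta)=\tilde\Theta(d\beta^2/\epsilon^2+s).$$
Moreover, for every class and every $\beta=O(\epsilon)$, we have $\Lambda(\beta,\epsilon,\delta)=\tilde\Theta(\Lambda_0(\epsilon))$.

One might hope that $\tilde O(d\beta^2/\epsilon^2+\Lambda_0(\epsilon))$ labels always suffice. The next theorem shows that they do not.

**Theorem 3.** For all sufficiently small $\epsilon$ and every integer $1\le K\le\epsilon^{-1/3}$, there is a finite class with

$$d=\tilde O(K),\qquad \Lambda_0(\epsilon)=\tilde O(1/\epsilon),\qquad \Lambda(8K\epsilon,\epsilon,1/4)=\Omega(K/\epsilon).$$

For this class $d\beta^2/\epsilon^2=\tilde O(1/\epsilon)$. Hence the factor $1+\beta/\epsilon$ in Theorem 2 is optimal up to logarithms.

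## 5 Illustrative Examples

**Linear classes over $\mathbb F_2$.** Let $\mathcal H$ be a $d$-dimensional space of functions into $\mathbb F_2$, such as parities or low-degree polynomials. The functions $h_i-h_0$ in a star are linearly independent, so $s=d$. When $\beta=O(\epsilon)$ and $\epsilon\le1/d$, bound (1) is $\tilde O(d^2)$. Theorem 2 gives $\tilde O(d)$, under every distribution.

**Boxes.** Consider axis-aligned boxes of mass at least $\lambda$ under a continuous product distribution on $\mathbb R^k$. Wiener et al. [2015] bound the teaching dimension of a random pool by $O((k/\lambda)\log(k/\delta))$ with probability $1-\delta$. Their agnostic bound is quadratic in $k$. Theorem 1 gives $\tilde O((k/\lambda)(1+\beta/\epsilon)^2)$.

## 6 Conclusion

We showed that the cost of noise-free teaching or learning controls the cost of agnostic active learning, without an extra factor of the dimension. The results concern label complexity only: the algorithms are improper and computationally expensive, and we have not optimized the logarithms. A class-by-class characterization remains open when both $s\gg1/\epsilon$ and $\beta\gg\epsilon$.

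## 7 Social Impact

This work is theoretical. Tolerating unreliable annotators with fewer labels could lower the cost of collecting data. The same savings would be available to someone copying a model through its answers.

## Appendix A. Conventions and Proof of Lemma 1

"With high probability" (whp) means with probability $1-L^{O(1)}2^{-L}$, conditionally on the past. We use $L^{O(1)}$ such events, so all of them hold with probability at least $1-\delta/2$. Every subroutine has a label budget fixed by its parameters, whether or not its assumptions hold.

We write the algorithms using exact values of $P$. They use $P$ only to sample from regions and to evaluate the masses of sets from finite or VC families. Sampling is done by rejection. The masses can be estimated uniformly, to arbitrarily small additive error, from unlabeled data, which affects only constants. A region whose mass is below the accuracy required in the current step is ignored instead of sampled.

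We use two standard bounds for a family of events of VC dimension $D\ge1$.

- With probability $1-\delta'$, a sample of size $O((D+\log(1/\delta'))/\zeta^2)$ estimates all their probabilities within $\zeta$.
- Whp, a sample of size $n$ estimates each probability $p$ within $O(\sqrt{p\kappa}+\kappa)$, where $\kappa=(D\log n+L)/n$.

Given a current classifier $f$, define the measure

$$\nu(A)=\Pr[X\in A,\ Y\ne f(X)].$$

Then $\nu\le P$ and $\nu(\mathcal X)=\mathrm{err}(f)$. Let $g_A$ equal $g$ on $A$ and $f$ elsewhere. For $S=\{g\ne f\}\setminus A$,

$$\mathrm{err}(g_A)-\mathrm{err}(g)=2\nu(S)-P(S)\le\nu(S).\tag{3}$$

If $g$ ranges over a class of VC dimension $D$ and $A$ over a chain of sets, the classifiers $g_A$ have VC dimension $O(D)$. Indeed, they realize at most $(n+1)(en/D)^D$ patterns on $n\ge D$ points.

**Proof of Lemma 1.** For (a), insert the test point $x$ at a uniformly random position among the $m-1$ labeled points, and run the pool learner. Set $c(x)=*$ if it queries that position. Otherwise let $c(x)$ be its prediction there. For $x\sim P$, the pool is i.i.d. and independent of the position. The abstention and error probabilities are therefore at most $q/m$ and $\epsilon_0$.

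For (b), predict a label if all consistent hypotheses agree on it, and abstain otherwise. This rule never errs. A pool point whose label is not determined by the others lies in every teaching set. By symmetry, the abstention probability is at most $q/m$.

For $m>d/\epsilon_0$, use in both cases the one-inclusion predictor of Haussler et al. [1994]. It never abstains and has expected error at most $d/m$. ∎

## Appendix B. Proof of Theorem 1

In Lemmas 2–5 we assume $\mathrm{err}(f)\le r$, where $\epsilon\le r\le1$. We take $0<\gamma\le r$. In all applications $q$ and $1/\gamma$ are at most polynomial in $d/\epsilon$, so their logarithms are $O(L)$. For $q$ this loses no generality: if $q>d/\epsilon_0$, use the rule that Lemma 1 obtains from querying the whole pool.

### B.1 Choosing among regions

**Lemma 2 (Filtering).** Let $P(A)\le a$, and let $\mathcal C$ be a finite nonempty family of sets of mass at most $\mu$. With one batch of $O(L(1+a\log|\mathcal C|/\gamma))$ labels we can find a set $A'$ such that:

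- $P(A')\le6L\mu r/\gamma$ always;
- for each fixed $C\in\mathcal C$, whp $\nu((A\cap C)\setminus A')\le\gamma$.

*Proof.* Put $\tau=\gamma/(6r)$ and $n=1+\lceil4a\log_2|\mathcal C|/\gamma\rceil$. Draw $n$ labeled examples conditioned on $X\in A$. Give each member of $\mathcal C$ weight one, and process the examples in order.

Before example $i$, let $A_i$ be the set of points covered by at least a $\tau$ fraction of the total weight. Markov's inequality gives $P(A_i)\le\mu/\tau$. If $y_i\ne f(x_i)$ and $x_i\notin A_i$, double the weight of every set containing $x_i$.

Let $U$ count the updates, and let $U_C$ count those with $x_i\in C$. Each update multiplies the total weight by at most $1+\tau$. Thus $2^{U_C}\le|\mathcal C|(1+\tau)^U$, and

$$U_C\le\log_2|\mathcal C|+\tfrac32\tau U.$$

We also have

$$\mathbb E U\le \frac{nr}{P(A)},\qquad \mathbb EU_C=\frac{1}{P(A)}\sum_{i=1}^n\mathbb E\,\nu((A\cap C)\setminus A_i).$$

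So for a uniformly random index $i$,

$$\mathbb E\,\nu((A\cap C)\setminus A_i)\le\frac{a\log_2|\mathcal C|}{n}+\tfrac32\tau r\le\frac\gamma2 .$$

This random $A_i$ misses at most $\gamma$ with probability at least $1/2$. Let $A'$ be the union of the outputs of $L$ independent runs. ∎

**Lemma 3 (Shrinking).** Let $S$ be an unknown set and let $b\ge\epsilon$. Suppose we have a set $A_0$ with $P(A_0)\le a_0\le1$ and $P(S\setminus A_0)\le\gamma$. Suppose that for every $a\in(b,a_0]$ we can construct, without labels,

- a set $I$ of mass at most $a/4$, and
- a nonempty family $\mathcal C$ of sets of mass at most $a\gamma/(24Lr)$, with $\log|\mathcal C|\le E(a)$,

such that whp some $C\in\mathcal C$ has $P(S\setminus(I\cup C))\le\gamma$.

Then $\tilde O(1+\sup_a aE(a)/\gamma)$ labels, in at most $J$ batches, yield a set $A$ with $P(A)\le b$ and, whp, $\nu(S\setminus A)\le3J\gamma$.

*Proof.* Start with $(A,a)=(A_0,a_0)$. While $a>b$, apply Lemma 2 and replace $(A,a)$ by $(A\cap(I\cup A'),\,a/2)$. This preserves $P(A)\le a$, because $I$ and $A'$ each have mass at most $a/4$.

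The part of $S$ lost in one step lies in the union of $S\setminus(I\cup C)$ and $(A\cap C)\setminus A'$. Its $\nu$-mass is at most $2\gamma$. There are at most $J$ steps, and the initial loss is at most $\gamma$. ∎

### B.2 Regions from an inference rule

Case (b) of the next lemma is used for Theorem 2.

**Lemma 4 (Localization).** Let $h$ be a classifier, and let $S=\{h\ne f\}$ have mass at most $u$, where $u\ge\gamma$. Suppose we have one of the following.

(a) A $(q,\gamma/8)$-rule for $(P,h)$. In this case put $\xi=0$.

(b) A rule that is a $(q,4\epsilon)$-rule for $(P',h)$ for every distribution $P'$. In this case put $\xi=32\epsilon u/\gamma$, and assume $\xi\le1/2$ and $\epsilon\le4u$.

Let $u'=u+\xi$. Then $\tilde O(qru'/\gamma^2)$ labels, in at most $J$ batches, yield a set $A$ with $P(A)=\tilde O(ru/\gamma)$ and, whp, $\nu(S\setminus A)\le3J\gamma$.

*Proof.* **Construction.** For a given $m$, one *trial* proceeds as follows. Draw $m-1$ unlabeled points, a reserve of $\lceil16m/\gamma\rceil$ further points, and a seed for the rule. In every possible way:

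1. choose at most $8(m-1)u'$ positions;
2. at each chosen position, keep the point or replace it by a reserve point;
3. label the chosen positions by $1-f$ and the others by $f$.

Apply the rule to each resulting sample. Let $\mathcal L_m$ collect the partial classifiers from $L$ independent trials. Then $\log|\mathcal L_m|=\tilde O(1+(m-1)u')$.

Let $\mathcal C_m$ consist of $\emptyset$ and those sets $\{c\ne f\}$, $c\in\mathcal L_m$, whose mass is at most $16q/m+300u$. Abstentions count as $c\ne f$.

**Covering property.** We claim that whp some $C\in\mathcal C_m$ has $P(S\setminus C)\le\gamma$. If $P(S)\le\gamma$, the empty set works. Otherwise put

$$P'=(1-\xi)P+\xi P(\cdot\mid S).$$

Then $P\le2P'$ and $P'(S)\le u'$. We obtain an i.i.d. sample from $P'$ by replacing each original point, independently with probability $\xi$, by the next unused reserve point in $S$. For this coupling, imagine the reserve continued indefinitely.

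Let $e_0\le16u$ be the error parameter of the rule, and let $c$ be its output on this sample labeled by $h$. Each of the following events fails with probability at most $1/8$:

- the actual reserve contains at least $m$ points of $S$;
- at most $8(m-1)u'$ sample points lie in $S$;
- $P'(c=*)\le8q/m$;
- $P'(c=1-h)\le8e_0$.

The first bound follows from Chebyshev's inequality and the others from Markov's. So whp all four events hold in some trial, and that trial lists $c$.

The set $C=\{c\ne f\}$ lies in $\{c=*\}\cup\{c=1-h\}\cup S$. Its mass is at most $16q/m+16e_0+u$, so $C\in\mathcal C_m$. Also, $c$ is wrong throughout $S\setminus C$. In case (a) this gives $P(S\setminus C)\le8e_0=\gamma$. In case (b) it gives

$$P(S\setminus C)\le(u/\xi)\,P'(S\setminus C)\le32\epsilon u/\xi=\gamma.$$

**Applying Lemma 3.** For $m_0=\lceil1/(8u')\rceil$ no position can be chosen, so each trial produces one classifier. Let $A_0$ be the union of $\mathcal C_{m_0}$. Its mass is at most $a_0=\min\{1,428Lqu'\}$.

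Put $b=14400Lru/\gamma$. For $a>b$, let $\mu=a\gamma/(24Lr)$, which is at least $600u$. Use $I=\emptyset$ and $\mathcal C=\mathcal C_m$ with $m=\lceil32q/\mu\rceil$. Its members have mass at most $\mu$, and

$$E(a)=\tilde O\Big(1+\frac{qru'}{a\gamma}\Big).$$

The number of labels is therefore $\tilde O(1+a_0/\gamma+qru'/\gamma^2)=\tilde O(qru'/\gamma^2)$. ∎

### B.3 Learning inside a small region

**Lemma 5 (Finishing; after Hanneke, 2025).** Let $\mathcal G$ have VC dimension at most $D$, where $D\ge1$ and $\log D=O(L)$. Suppose its members equal $f$ outside a set $A$ of mass at most $a$. Let $\epsilon/64\le\eta\le r$ and fix $g^\star\in\mathcal G$, unknown to the learner. With

$$O\big((r/\eta)^2(D+\log(1/\delta'))\big)+\tilde O\big(D(1+a/\eta)\big)$$

labels, in $O(J)$ batches, we can find a classifier of error at most $\mathrm{err}(g^\star)+\eta$. This holds whp, apart from one event of probability at most $\delta'$.

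*Proof.* We build a chain $\emptyset=\Delta_0\subseteq\Delta_1\subseteq\cdots$.

In round $j$, consider the sets $S=\{g\ne f\}\setminus\Delta_j$, $g\in\mathcal G$, that have $P(S)\ge\eta/2$. Take $\tilde O(D(1+a/\eta))$ fresh labels from $A$. Since $\nu(S)\le P(S)$, whp they give estimates with $|\hat\nu(S)-\nu(S)|\le P(S)/16$ for all these sets.

Call such a set *dense* if $\hat\nu(S)\ge7P(S)/16$. Dense sets have $\nu(S)\ge3P(S)/8$. Starting from $\Delta=\Delta_j$, repeatedly add to $\Delta$ any dense $S$ with $P(S\cap\Delta)<P(S)/8$. Each addition increases $P(\Delta)$ by at least $7\eta/16$, so the process stops. Call the result $\Delta_{j+1}$.

An addition increases $P(\Delta)$ by at most $P(S)$ and $\nu(\Delta)$ by at least $P(S)/4$. Hence, for all $j$,

$$P(\Delta_j)\le4\nu(\Delta_j)\le4r.$$

Let $S_j=\{g^\star\ne f\}\setminus\Delta_j$, and suppose $\mathrm{err}(g^\star_{\Delta_j})>\mathrm{err}(g^\star)+\eta/2$. By (3), $P(S_j)>\eta/2$ and $\nu(S_j)>P(S_j)/2$. So $S_j$ is dense, and $P(S_{j+1})\le\frac78P(S_j)$. Consequently, within $O(J)$ rounds some $g^\star_{\Delta_j}$ has error at most $\mathrm{err}(g^\star)+\eta/2$.

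The classifiers $g_{\Delta_j}$, over all $g$ and $j$, have VC dimension $O(D)$. They agree outside the last set of the chain, which has mass at most $4r$. Estimate their conditional errors on that set within $\eta/(16r)$, with confidence $1-\delta'$, and output the empirical minimizer. This loses at most a further $\eta/2$. ∎

### B.4 Completing the proof

**One stage.** Suppose $\mathrm{err}(f)\le r$, $\mathrm{err}(h)\le r$ and $\epsilon/16\le\eta\le r$. We show how to reach error $\mathrm{err}(h)+\eta$.

Apply Lemma 4(a) with $u=2r$ and $\gamma=\eta/(8J)$, noting that $\epsilon_0\le\gamma/8$. With $\tilde O(qr^2/\eta^2)$ labels we obtain a set $A$ of mass $\tilde O(r^2/\eta)$. By (3),

$$\mathrm{err}(h_A)\le\mathrm{err}(h)+3\eta/8.$$

Now apply Lemma 5, with accuracy $\eta/4$ and $\delta'=2^{-L}$, to $\{g_A:g\in\mathcal H\}$. This uses $\tilde O(dr^2/\eta^2)$ labels.

Alternatively, replace $\mathcal H$ in this last step by the list $\mathcal L_m$ with $m=\lceil64q/\eta\rceil$, filling abstentions with $f$. The three Markov bounds in Lemma 4, with $P'=P$, show that whp some member is within $8q/m+\gamma\le\eta/4$ of $h$. This class has VC dimension at most $\log_2|\mathcal L_m|=\tilde O(qr/\eta)$.

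With either choice the total loss is below $\eta$. Taking the cheaper one, the stage uses

$$\tilde O\big((q+\min\{d,qr/\eta\})\,r^2/\eta^2\big)$$

labels in $O(J)$ batches.

**All stages.** Run stage $k$ with $f=f_k$, $r=r_k$ and $\eta_k=\max\{\alpha r_k,\epsilon\}/16$. Then $r_k/\eta_k\le16/\alpha$, which gives the stated label and batch counts.

Let $k^\star$ be the first index with $r_k<4\,\mathrm{err}(h)$, or the last index if there is none. The assumptions of stage $0$ hold trivially. If they hold at a stage $k<k^\star$, then

$$\mathrm{err}(f_{k+1})\le r_k/4+r_k/16\le r_{k+1},\qquad \mathrm{err}(h)\le r_{k+1}.$$

So they hold through stage $k^\star$. Since $r_{k^\star}\le\max\{4\,\mathrm{err}(h),2\epsilon\}$,

$$\mathrm{err}(f_{k^\star+1})\le(1+\alpha/4)\,\mathrm{err}(h)+\epsilon/8.$$

**Selection.** For each pair $g,g'$ of the $O(J)$ outputs with $P(g\ne g')\ge\epsilon/4$, estimate

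$$\frac{\mathrm{err}(g)-\mathrm{err}(g')}{P(g\ne g')}$$

within $\alpha/10$, using $O(L/\alpha^2)$ labels from their disagreement region. Output any $\hat g$ all of whose estimates against the others are at most $\alpha/10$. The best output $g^\star$ qualifies, so such a $\hat g$ exists.

Either $P(\hat g\ne g^\star)<\epsilon/4$, or

$$\mathrm{err}(\hat g)-\mathrm{err}(g^\star)\le\tfrac\alpha5\big(\mathrm{err}(\hat g)+\mathrm{err}(g^\star)\big).$$

In both cases $\mathrm{err}(\hat g)\le(1+\alpha/2)\,\mathrm{err}(g^\star)+\epsilon/4\le(1+\alpha)\,\mathrm{err}(h)+\epsilon$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Localization from the star number

A set family *singles out* points $x_1,\dots,x_k$ if for each $i$ some member contains $x_i$ and none of the other points.

For any classifier $f$ and set $\Delta$, the family $\{\{g\ne f\}\setminus\Delta:g\in\mathcal H\}$ singles out at most $\sigma=s+1$ points. Indeed, the hypothesis belonging to $x_k$ agrees with $f$ on $x_1,\dots,x_{k-1}$, so it is the center of a star on those points.

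**Lemma 6 (Sparse sets are predictable).** Let $S$ be a random member of a finite family that singles out at most $\sigma$ points. Suppose $\Pr[x\in S]\le p\le1/2$ for every $x$. Fix $x_1,\dots,x_m$. Let $e_i$ be the Bayes error for predicting whether $x_i\in S$ from the other $m-1$ memberships. Then

$$\sum_{i=1}^m e_i\le11\sigma p.$$

*Proof.* Identify each set with its trace on the indices $1,\dots,m$. Let $V_i$ be the event that $i\notin S$ and $S\cup\{i\}$ is also a trace of the family. Put $v_i=\Pr[V_i]$ and $p_i=\Pr[i\in S]$.

Always predicting non-membership gives $e_i\le p$. Predicting membership whenever it is consistent with the family gives $e_i\le v_i$.

Draw $k=\lfloor1/(2p)\rfloor\ge1/(4p)$ independent copies of $S$. Call $i$ *exposed* if no copy contains $i$ and $V_i$ holds for some copy. This has probability

$$(1-p_i)^k-(1-p_i-v_i)^k\ \ge\ (1-p_i)^k-(1-p_i-e_i)^k\ \ge\ ke_i(1-2p)^{k-1}\ \ge\ \frac{e_i}{11p}.$$

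The last step uses $(1-2p)^{k-1}\ge1/e$.

Every copy avoids all exposed indices. So for each exposed $i$, adding $i$ to a suitable copy gives a trace that contains $i$ and no other exposed index. The exposed points are thus singled out, and there are at most $\sigma$ of them. Taking expectations proves the lemma. ∎

**Lemma 7 (Localization with a star bound).** Assume $s\le d/\epsilon$ and $\mathrm{err}(f)\le r$, with $r$ and $\gamma$ as in Appendix B. Let $\Delta$ be a known set. Suppose $S=\{h\ne f\}\setminus\Delta$ has mass at most $u$, where $h\in\mathcal H$ and $u\ge\gamma$. Then $\tilde O(su^2/\gamma^2)$ labels, in at most $J$ batches, yield a set $A$ with $P(A)=\tilde O(ru/\gamma)$ and, whp, $\nu(S\setminus A)\le3J\gamma$.

*Proof.* Let $\mathcal S$ consist of the sets $\{g\ne f\}\setminus\Delta$, $g\in\mathcal H$, of mass at most $u$. We verify the assumptions of Lemma 3.

**Initial region.** Among any $\sigma+1$ members of $\mathcal S$, one is contained in the union of the others. Otherwise their private points would be singled out. Let $A_0$ be a union of at most $\sigma$ members whose mass is within $\gamma$ of the supremum over such unions. The set $A_0\cup S$ is again such a union, so $P(S\setminus A_0)\le\gamma$. We may take $a_0=\min\{1,\sigma u\}$.

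**Regions for a given prior.** Put $b=48Lru/\gamma$. For $a>b$, let

$$p=4Lu/a\le1/2,\qquad m=\lceil88\sigma p/\gamma\rceil.$$

Since $\mathcal S$ is a VC class, it has a finite subfamily $\mathcal S_0$ that approximates every member within $\gamma/2$ in the mass of the symmetric difference.

Let $\lambda$ be any distribution on $\mathcal S_0$, and let $S_0\sim\lambda$. Put $I=\{x:\Pr[x\in S_0]>p\}$. By Markov's inequality, $P(I)\le u/p=a/(4L)$. The random set $S_0\setminus I$ satisfies the assumptions of Lemma 6.

Draw $m-1$ points from $P$. Let $C$ be the Bayes prediction of the set $S_0\setminus I$ from its memberships on these points. By symmetry and Lemma 6,

$$\mathbb E\,P\big(C\,\triangle\,(S_0\setminus I)\big)\le11\sigma p/m\le\gamma/8.$$

With probability at least $1/2$, this distance is at most $\gamma/2$ and at most $4(m-1)u$ sample points lie in $S_0$. Fix a sample for which this has $\lambda$-probability at least $1/2$.

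Let $\mathcal C$ consist of $\emptyset$ and the predictions of mass at most $2u$ that arise from patterns with at most $4(m-1)u$ ones. Then

$$\log|\mathcal C|=O(1+(m-1)u\log m)=\tilde O\Big(1+\frac{\sigma u^2}{a\gamma}\Big).$$

With $\lambda$-probability at least $1/2$, some $C\in\mathcal C$ has $P(S_0\setminus(I\cup C))\le\gamma/2$.

**Removing the prior.** All the sets above are unions of atoms of the finite family $\mathcal S_0$. So there are finitely many pairs $(I,\mathcal C)$ of this kind that obey the stated mass and size bounds. By the minimax theorem, some distribution over these pairs succeeds with probability at least $1/2$ for *each* $S_0\in\mathcal S_0$.

Draw $L$ pairs from this distribution. Take the union of their sets $I$ and the union of their families $\mathcal C$. The new $I$ has mass at most $a/4$, and members of the new $\mathcal C$ have mass at most $2u\le a\gamma/(24Lr)$. Considering the member of $\mathcal S_0$ nearest to $S$, whp some $C$ has $P(S\setminus(I\cup C))\le\gamma$.

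Lemma 3 now uses $\tilde O(1+a_0/\gamma+\sigma u^2/\gamma^2)=\tilde O(su^2/\gamma^2)$ labels. ∎

### C.2 A rule from a noise-free learner

Take a learner attaining $\Lambda_0(\epsilon)$, and any finite pool labeled by a member of $\mathcal H$. Run the learner $O(J)$ times on the uniform distribution over the pool. With probability at least $1-\epsilon$, more than half of the outputs have error at most $\epsilon$.

Select an output within distance $2\epsilon$ of more than half of the outputs. On the event above, such an output exists and has error at most $3\epsilon$. This gives a pool learner with $q=O(J\Lambda_0(\epsilon))$ queries and expected error fraction at most $4\epsilon$, on every pool.

Given $\Delta$ and $f$, run this pool learner on the points outside $\Delta$, and label the points inside $\Delta$ by $f$. Let $h'$ equal $f$ on $\Delta$ and $h\in\mathcal H$ elsewhere. The construction of Lemma 1(a), used for every $m$, gives a $(q,4\epsilon)$-rule for $(P',h')$ for every $P'$. Moreover, $\{h'\ne f\}=\{h\ne f\}\setminus\Delta$.

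### C.3 Completing the proof

Fix $h\in\mathcal H$ whose error is within $\epsilon/2$ of the infimum.

**One stage.** Suppose $\mathrm{err}(f)\le r$, $\mathrm{err}(h)\le r$ and $\epsilon/2\le\eta\le r$. We show that error $\mathrm{err}(h)+\eta$ can be reached with

$$O\Big(\frac{r^2}{\eta^2}\big(d+\log\tfrac1{\delta'}\big)\Big)+\tilde O\Big(\frac{dr}{\eta}+\min\Big\{s,\ \frac d\epsilon,\ \frac r\eta\Lambda_0(\epsilon)\Big\}\Big)\tag{4}$$

labels. The term $d/\epsilon$ follows from Lemma 5 with $A=\mathcal X$. This also covers the case $384J\epsilon>1/2$, where $d/\epsilon=\tilde O(d)$. So assume $384J\epsilon\le1/2$, and that one of the other two terms attains the minimum.

Let $T=\{h\ne f\}$, $\Delta_0=\emptyset$ and $u_j=2r(3/4)^j$. For each $j$ with $u_j>\eta/2$, we localize $S_j=T\setminus\Delta_j$, taking $u=u_j$ and $\gamma=u_j/(12J)$. There are two ways to do so.

- Lemma 7 uses $\tilde O(s)$ labels.
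- Lemma 4(b), with the rule of Section C.2, has $\xi=384J\epsilon$ and $u'=O(Ju_j)$. It uses $\tilde O(\Lambda_0(\epsilon)\,r/\eta)$ labels.

Either way we obtain a set $A_j$ of mass $\tilde O(r)$. Whp it satisfies $\nu(S_j\setminus A_j)\le u_j/4$, provided $P(S_j)\le u_j$. Put $\Delta_{j+1}=\Delta_j\cup A_j$.

We claim that some $h_{\Delta_j}$ has error at most $\mathrm{err}(h)+\eta/2$. Initially $P(S_0)\le u_0$. Suppose $P(S_j)\le u_j$. If $\nu(S_j)\le P(S_j)/2$, the claim follows from (3). Otherwise, since $P-\nu$ is a nonnegative measure,

$$P(S_{j+1})\le(P-\nu)(S_j)+\nu(S_j\setminus A_j)\le u_j/2+u_j/4=u_{j+1}.$$

If the second case occurs every time, the last $S_j$ has mass at most $\eta/2$, and (3) again proves the claim.

The classifiers $g_{\Delta_j}$, $g\in\mathcal H$, have VC dimension $O(d)$ and equal $f$ outside a set of mass $\tilde O(r)$. Applying Lemma 5 to them with accuracy $\eta/2$ proves (4). The stage uses $O(J\log(2r/\eta))$ batches.

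**All stages.** Start with $r=1$ and any $f$. While $r\ge4(\beta+\epsilon)$, run a stage with $\eta=r/4$ and $\delta'=2^{-L}$. Its output has error at most $r/2$, as does $h$. Take the output as the new $f$ and halve $r$.

Once $r<4(\beta+\epsilon)$, run a last stage with $\eta=\epsilon/2$ and $\delta'=\delta/2$. Its output has excess error at most $\epsilon$, with overall probability at least $1-\delta$. The total number of batches is $O(J^2)$.

It remains to sum (4). By the inequality of arithmetic and geometric means,

$$\tilde O(d(1+\beta/\epsilon))\le d\beta^2/\epsilon^2+\tilde O(d).$$

Each of $s$, $d/\epsilon$ and $\Lambda_0(\epsilon)$ is $\Omega(d)$, so the terms $\tilde O(d)$ are absorbed by the minimum. ∎

Corollary 1 follows from Theorem 2, the lower bound (2), and the inequalities $\Lambda(\beta,\epsilon,\delta)\ge\Lambda_0(\epsilon)=\Omega(d)$.

## Appendix D. Proof of Theorem 3

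**The class.** Put

$$p=4K\epsilon,\qquad N=\lceil\epsilon^{-3}\rceil,\qquad D=\lceil c_1K\log(1/\epsilon)\rceil$$

for a large constant $c_1$. For small $\epsilon$ we have $p\le1/100$. Let $\mathcal F$ be a list of $2^D$ independent random subsets of $[N]$, each containing each point independently with probability $p$. With positive probability, $\mathcal F$ has all of the following properties.

(i) *Its star number is $O((D+\log N)/p)=\tilde O(1/\epsilon)$.* A star on $2k$ points contains $k$ points on which its center is constant. These give a $k\times k$ incidence submatrix equal to the identity or its complement. The probability that one exists is at most $2N^k2^{Dk}(1-p)^{k^2}$, which is small for a suitable $k=O((D+\log N)/p)$.

(ii) *For every assignment to at most $1/\epsilon+1$ coordinates with at most $K+1$ ones, the fraction of $\mathcal F$ consistent with it is within a factor $1\pm0.1$ of its probability under independent Bernoulli$(p)$ bits.* Each such probability is at least $2^{-D/2}$, and $2^{D/2}\gg N$. Apply a Chernoff bound and a union bound over at most $3^N$ assignments.

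(iii) *At least $99\%$ of its members have size at least $pN/2$.* This follows from Chernoff's and Markov's inequalities.

Fix such an $\mathcal F$. Let $\mathcal X=[K]\times[N]$, viewed as $K$ blocks. Let $\mathcal H$ consist of the indicators of the sets $\{b\}\times F$ with $b\in[K]$ and $F\in\mathcal F$. Then $d\le D+\log_2K=\tilde O(K)$.

**Without noise.** Label $O(1/\epsilon)$ random points. If none is positive, output the zero classifier. The probability of doing so when the target has mass above $\epsilon$ is at most $1/8$. Otherwise a positive point reveals the block. By (i) and Theorem 2, a further $\tilde O(1/\epsilon)$ labels suffice with probability $7/8$. Hence $\Lambda_0(\epsilon)=\tilde O(1/\epsilon)$.

**With noise.** Let $P$ be uniform. Choose $b$ and $F$ uniformly. Label block $b$ by $F$, and give all other points independent Bernoulli$(p)$ labels. These labels are then fixed. We call this the *planted* experiment.

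With probability at least $0.98$, we have $|F|\ge pN/2$ and the other blocks contain at most $2pKN$ positives. The hypothesis $\{b\}\times F$ then has error at most $8K\epsilon$, and it beats the zero classifier by at least $2\epsilon$. A successful learner must therefore beat the zero classifier by at least $\epsilon$.

Allow the learner to query any $Q\le K/(100\epsilon)$ points of its choice. Call a run *light* if it makes at most $1/\epsilon$ queries in block $b$ and finds at most $K$ positives there.

Consider also the *null* experiment, in which all labels are independent Bernoulli$(p)$ bits and $b$ is independent of the run. There, the expected numbers of queries and of positives found in block $b$ are at most $1/(100\epsilon)$ and $4K/100$. So the run is light with probability at least $0.95$.

Fix $b$ and the learner's coins. By (ii), each light transcript is at least $0.9$ times as likely in the planted experiment as in the null one. Thus the planted run is light with probability at least $0.85$.

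Given $b$, the coins and a light transcript, (ii) also shows that each unqueried point is positive with probability at most $2p$. Let $O$ be the set of unqueried points that the learner predicts to be positive. By Markov's inequality, more than half of $O$ is positive with probability at most $4p\le0.04$. Otherwise, the learner beats the zero classifier by at most $Q/(KN)<\epsilon$.

So with probability at least $0.85-0.04-0.02>1/4$, the labeling satisfies the noise bound and the learner fails. Some fixed admissible labeling therefore makes it fail with probability above $1/4$. This proves $\Lambda(8K\epsilon,\epsilon,1/4)>K/(100\epsilon)$. ∎
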